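\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\esssup}{\mathop{\rm ess\,sup}}
\newcommand{\essinf}{\mathop{\rm ess\,inf}}

\begin{document}

\title{Optimal Integrability Exponents for Reflected BSDEs with Stochastic Lipschitz Coefficient and Related Robust Impulse Control Problems}
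\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar reflected backward stochastic differential equations (RBSDEs) in a Brownian filtration and finite horizon. The driver is Lipschitz in $y$ and has a stochastic Lipschitz coefficient $L$ in $z$, and each Girsanov density with kernel bounded by $L$ has a moment of order $q/(q-1)$. In this setting Perninge bounded the $L^p$-norm of the solution by the $L^{q^2p}$-norm of the data. We show that, for $p>1$, the best exponent for the data is the larger root $r$ of $q(r-p)(r-1)=(q-1)^2pr$, which is smaller than $qp$. Existence, moment estimates and stability hold at this exponent, and an example shows that existence in $L^p$ can fail below it. A second example shows that uniqueness in $L^p$ is guaranteed precisely when $p\geq q$. We then let $L$ grow linearly with the running maximum of an impulsively controlled functional SDE that has bounded volatility, a drift of linear growth and impulses that do not enlarge large states. For this class a Riccati equation gives the exact range of exponents, both for the RBSDE and for the value of the robust impulse control problem with path-dependent rewards.
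\end{abstract}

\section{Introduction}
In a robust control problem with uncertain drift, the adversary chooses a Girsanov kernel $\zeta$ that satisfies a bound $|\zeta_t|\leq L_t$. If the controller acts by stopping or by impulses, then the value is described by one or several RBSDEs
\begin{align}\label{eq:rbsde}
\begin{cases}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdW_s+K_T-K_t,\quad t\in[0,T],\\
Y_t\geq S_t,\ t\in[0,T],\quad\text{and}\quad\int_0^T(Y_t-S_t)dK_t=0,
\end{cases}
\end{align}
in which $L$ is the Lipschitz coefficient of $f$ in $z$. For bounded $L$ the solution is as integrable as the data. An uncertain drift of linear growth makes $L$ unbounded, and integrability is then lost. We determine how much is lost.

Our starting point is Perninge's work~\cite{Perninge} on non-Markovian robust impulse control. Let $q>1$ and $q'=q/(q-1)$. Assumption~3.1 of~\cite{Perninge} requires, for every kernel bounded by $L$, that the density of the new measure and the density of the reverse change of measure both have moments of order $q'$. For data having all moments, Proposition~3.6 of~\cite{Perninge} then controls $(Y,Z,K)$ in $L^p$ by the $L^{q^2p}$-norm of the data. As in Imkeller and dos Reis~\cite{ImkellerReis}, one factor $q$ is spent on changing the measure and one on changing it back.

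We prove that for $p>1$ the optimal exponent is the larger root $r=r(p,q)$ of
\begin{align}\label{eq:root}
q(r-p)(r-1)=(q-1)^2pr.
\end{align}
It satisfies $p\vee q<r(p,q)<qp$. For $p=q=2$, for example, the exponent $8$ is replaced by $2+\sqrt2$. Theorem~\ref{thm:main} gives existence and estimates for data in $L^{r(p,q)}$, and Theorem~\ref{thm:sharp} shows that no smaller exponent works under the same assumption. The exponent falls below $qp$ because the assumption covers \emph{all} kernels bounded by $L$. This makes it equivalent to a bound on an exponential moment of $\int_0^TL_t^2dt$ under all kernels bounded by the larger process $q'L$ (Lemma~\ref{lem:identity}). In particular, the condition on the reverse densities is redundant.

Uniqueness has a different threshold. It holds in $L^p$ when $p\geq q$, whereas Theorem~\ref{thm:nonunique} exhibits a linear equation with zero data and a non-zero solution that lies in $L^p$ for every $p<q$. Hence the uniqueness of square integrable solutions stated in Proposition~3.6 of~\cite{Perninge} needs the restriction $q'\geq2$. No restriction is needed for solutions with all moments, nor in the linear growth setting to which that paper applies its results.

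In the latter setting the exponent can be lowered further. Theorem~\ref{thm:linear} gives a necessary and sufficient condition on $(r,p)$ for $L^r$-data to give $L^p$-solutions in all models with given growth constants, with estimates that are uniform in the impulse control. Theorem~\ref{thm:robust} shows that the same condition governs the moments of the robust value. This last result is an a priori estimate; we do not construct optimal impulse controls for rewards in $L^r$.

The theory of RBSDEs with bounded Lipschitz coefficients goes back to El Karoui et al.~\cite{ElKaroui}. For unbounded coefficients, one line of work uses norms weighted by an exponential of $\int L^2dt$; see Bender and Kohlmann~\cite{Bender}, Possama\"i and Rodrigues~\cite{Possamai} and, recently, Zhang, Li, Hu and Fan~\cite{ZhangLiHuFan}. Already for $\xi=1$ and $f=L_tz$, the condition in~\cite{ZhangLiHuFan} asks for $\E[\exp(c\int_0^TL_t^2dt)]<\infty$ with some $c>1$. This can fail in our setting for every $q\geq2$. A second line assumes that $\int LdW$ is a BMO martingale. Briand and Confortola~\cite{Briand} and Delbaen and Tang~\cite{Delbaen} then lose little or no integrability above a critical exponent, but the BMO property already fails for $L=|W|$. Linear equations were solved under Novikov type conditions by Yong~\cite{Yong} and under Kazamaki type conditions by Gashi and Li~\cite{Gashi}. RBSDEs with a coefficient of linear growth and data of polynomial growth were solved by El Asri, Hamad\`ene and Oufdil~\cite{ElAsri}. To our knowledge, the optimal exponents were not known in either of the two classes that we treat. Non-uniqueness caused by strict local martingales occurs for other BSDEs in~\cite{Ankirchner,Xing}, and~\cite{Jackson} gives an example for a linear system with BMO coefficients.

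Section~\ref{sec:prel} contains notation and standard facts. In Section~\ref{sec:upper} we solve \eqref{eq:rbsde} at the exponent $r(p,q)$, and Section~\ref{sec:lower} contains the counterexamples. Section~\ref{sec:robust} treats coefficients of linear growth and robust impulse control.

\section{Preliminaries\label{sec:prel}}
Fix $T\in(0,\infty)$ and a $d$-dimensional Brownian motion $W$ on $(\Omega,\cF,\Prob)$ with augmented natural filtration $(\cF_t)_{0\leq t\leq T}$ and $\cF=\cF_T$. All processes are progressively measurable, and $C$ denotes a constant that may vary between lines. Our notation is as follows.
\begin{itemize}
\item For $a>1$ we set $a':=a/(a-1)$. The norm in $L^p=L^p(\Omega,\cF,\Prob)$ is $\|\cdot\|_p$.
\item $\cS^p$ consists of the continuous processes with $\|Y\|_{\cS^p}:=\|\sup_t|Y_t|\|_p<\infty$, and $\cH^p$ of the $\R^d$-valued processes with $\|Z\|_{\cH^p}:=\|(\int_0^T|Z_t|^2dt)^{1/2}\|_p<\infty$.
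\item $\cT$ is the set of stopping times with values in $[0,T]$.
\item $L$ is a non-negative process such that $\Lambda_t:=\int_0^tL_s^2ds$ is a.s.\ finite on $[0,T]$, and $\cK^L$ is the set of $\R^d$-valued processes $\zeta$ with $|\zeta|\leq L$.
\item We write $\cE(\zeta)_{s,t}:=\exp(\int_s^t\zeta dW-\frac12\int_s^t|\zeta_u|^2du)$ and $\cE(\zeta)_t:=\cE(\zeta)_{0,t}$. For $a\in\R$,
\begin{align}\label{eq:power}
\cE(\zeta)_{s,t}^a=\cE(a\zeta)_{s,t}\exp\Big(\frac{a(a-1)}2\int_s^t|\zeta_u|^2du\Big).
\end{align}
\item When $\cE(\zeta)$ is a martingale, $\Q^\zeta$ is the measure with density $\cE(\zeta)_T$, $\E^\zeta$ is its expectation and $W^\zeta:=W-\int_0^\cdot\zeta_sds$.
\item Given $1<p<r$ we define $m$ by $1/m=1/p-1/r$, so that $m>r'$, and set
\begin{align*}
R^{\zeta,r}_\tau:=\E\big[\cE(\zeta)_{\tau,T}^{r'}\big|\cF_\tau\big]^{1/r'},\qquad\tau\in\cT.
\end{align*}
\end{itemize}

\begin{defn}
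A set of \emph{parameters} $(f,\xi,S)$ consists of a random variable $\xi$, a continuous process $S$ with $S_T\leq\xi$ and a progressively measurable driver $f$ such that, for a fixed constant $k_f$,
\begin{align*}
|f(t,\tilde y,\tilde z)-f(t,y,z)|\leq k_f|\tilde y-y|+L_t|\tilde z-z|.
\end{align*}
Their \emph{size}, assumed a.s.\ finite, is $\eta:=|\xi|+\int_0^T|f(t,0,0)|dt+\sup_tS_t^+$. We include non-reflected equations by allowing $S\equiv-\infty$, in which case $K=0$. The difference of two such barriers is read as zero.
\end{defn}

\begin{defn}
A \emph{solution} is a triple $(Y,Z,K)$ satisfying \eqref{eq:rbsde}, where $Y$ and $K$ are continuous, $K$ is non-decreasing with $K_0=0$ and $\int_0^T|Z_t|^2dt<\infty$ a.s. If $\Q^\zeta$ is defined for all $\zeta\in\cK^L$, we call a solution \emph{regular} when $Y$ is of class (D) under each of these measures.
\end{defn}

\subsection{Prior results on RBSDEs}
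We need the following existence theorem.

\begin{thm}[\cite{ElKaroui}, and \cite{Pardoux} for $S\equiv-\infty$]\label{thm:classical}
Assume that $L$ is bounded and that $|\xi|^2+\int_0^T|f(t,0,0)|^2dt+\sup_t(S_t^+)^2$ is integrable. Then \eqref{eq:rbsde} has a unique solution in $\cS^2\times\cH^2\times\cS^2$.
\end{thm}

We also use the usual linearisation. Let $(Y,Z,K)$ and $(\tilde Y,\tilde Z,\tilde K)$ be solutions with parameters $(f,\xi,S)$ and $(\tilde f,\tilde\xi,\tilde S)$. Write $\Delta Y:=\tilde Y-Y$, and similarly for the other quantities, and let $\Delta f_t:=(\tilde f-f)(t,Y_t,Z_t)$. Difference quotients of $\tilde f$ give $\zeta\in\cK^L$ and $\gamma$, with $|\gamma|\leq k_f$, such that $e_t:=\exp(\int_0^t\gamma_sds)$ satisfies
\begin{align}\label{eq:lin-diff}
d(e_t\Delta Y_t)=e_t\big(-\Delta f_tdt-d\tilde K_t+dK_t+\Delta Z_tdW_t^\zeta\big).
\end{align}
Likewise, for another such pair $(\gamma,\zeta)$,
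\begin{align}\label{eq:lin}
d(e_tY_t)=e_t\big(-f(t,0,0)dt-dK_t+Z_tdW^\zeta_t\big).
\end{align}

\section{Reflected BSDEs at the optimal exponent\label{sec:upper}}
For $q>1$ we consider the following condition. It is the first of the two moment conditions in Assumption~3.1(i) of~\cite{Perninge}.

\begin{ass}[$\mathrm G(q)$]
For each $\zeta\in\cK^L$ we have $\E[\cE(\zeta)_T^{q'}]<\infty$.
\end{ass}

We set $\lambda:=q'(q'-1)/2=q/(2(q-1)^2)$. We first show that the bound in $\mathrm G(q)$ is automatically uniform. The argument rests on convexity of the set of densities, a property used by Bene\v s~\cite{Benes}.

\begin{lem}\label{lem:uniform}
Under $\mathrm G(q)$ we have $\Theta:=\sup_{\zeta\in\cK^L}\E[\cE(\zeta)_T^{q'}]<\infty$, and $\cE(\zeta)$ is a martingale for each $\zeta\in\cK^L$.
\end{lem}

\begin{proof}
Suppose that there are bounded $\zeta^n\in\cK^L$ with $\|\cE(\zeta^n)_T\|_{q'}\geq4^n$. The martingale $D:=\sum_{n\geq1}2^{-n}\cE(\zeta^n)$ is positive and has a representation $D=1+\int HdW$. Its partial sums $D^k$ have integrands $H^k$ with $|H^k|\leq LD$. Since $D-D^k$ is a non-negative continuous martingale that starts at $2^{-k}$, it tends to zero uniformly in probability. Hence $\int_0^T|H_t-H_t^k|^2dt\to0$ in probability, and $|H|\leq LD$ almost everywhere. Thus $D=\cE(\zeta)$ for some $\zeta\in\cK^L$. As $\|D_T\|_{q'}\geq2^n$ for all $n$, this contradicts $\mathrm G(q)$.

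The supremum over bounded kernels is therefore finite. For general $\zeta\in\cK^L$ the variables $\cE(\zeta\one_{[L\leq n]})_T$ have mean one, are bounded in $L^{q'}$ and converge in probability to $\cE(\zeta)_T$. Both assertions follow.
\end{proof}

\begin{lem}\label{lem:identity}
Under $\mathrm G(q)$ we have
\begin{align}\label{eq:identity}
\sup_{\theta\in\cK^{q'L}}\E\big[\cE(\theta)_Te^{\lambda\Lambda_T}\big]=\Theta.
\end{align}
Conversely, $\mathrm G(q)$ holds whenever the left-hand side is finite.
\end{lem}

\begin{proof}
The converse and the inequality ``$\geq$'' follow from \eqref{eq:power}. For ``$\leq$'', set $L^n:=L\wedge n$ and $\Lambda^n:=\int_0^\cdot(L^n_s)^2ds$. By Theorem~\ref{thm:classical} there is a pair $(G,H)\in\cS^2\times\cH^2$ with
\begin{align*}
G_t=1+\int_t^T\big(\lambda(L_s^n)^2G_s+q'L_s^n|H_s|\big)ds-\int_t^TH_sdW_s.
\end{align*}
For $\theta\in\cK^{q'L^n}$ the process $\cE(\theta)e^{\lambda\Lambda^n}G$ has an integrable supremum and the non-positive drift $\cE(\theta)e^{\lambda\Lambda^n}(\theta\cdot H-q'L^n|H|)$. Therefore $\E[\cE(\theta)_Te^{\lambda\Lambda_T^n}]\leq G_0$.

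Let $\zeta^*:=L^nH/|H|$, where $H/|H|$ is a fixed unit vector when $H=0$. The drift vanishes for $\theta=q'\zeta^*$. Since $|\zeta^*|=L^n$ everywhere, \eqref{eq:power} gives
\begin{align*}
G_0=\E\big[\cE(q'\zeta^*)_Te^{\lambda\Lambda^n_T}\big]=\E\big[\cE(\zeta^*)_T^{q'}\big]\leq\Theta.
\end{align*}
For $\theta\in\cK^{q'L}$ we apply these bounds to $\theta\one_{[L\leq n]}$ and use Fatou's lemma.
\end{proof}

\begin{rem}\label{rem:reverse}
The second moment condition in Assumption~3.1(i) of~\cite{Perninge} is $\E^\zeta[\cE(\zeta)_T^{-q'}]<\infty$. It follows from $\mathrm G(q)$, since \eqref{eq:power} and \eqref{eq:identity} give $\E[\cE(\zeta)_T^{1-q'}]\leq\E[\cE((1-q')\zeta)_Te^{\lambda\Lambda_T}]\leq\Theta$.
\end{rem}

For $p>1$ and $r>p$, equation \eqref{eq:root} can be written as
\begin{align}\label{eq:root2}
(r-1)\Big(\frac1p-\frac1r\Big)=\frac{(q-1)^2}{q},\qquad\text{that is,}\qquad\frac m{2(r-1)}=\lambda.
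\end{align}
The first expression increases from $0$ to $\infty$ on $[p,\infty)$. It is less than $(q-1)^2/q$ at $r=q$ and greater at $r=qp$. Thus $r(p,q)$ is the only root in $(p,\infty)$, and $p\vee q<r(p,q)<qp$.

The remaining arguments will be used again in Section~\ref{sec:robust}, so we isolate the property of $L$ on which they depend.

\begin{defn}
For $1<p<r$ we say that $\mathrm H(r,p)$ holds if there are $\delta,B>0$ such that
\begin{align*}
\big\|e^{2\delta\Lambda_\tau}R_\tau^{\zeta,r}\big\|_m\leq B\qquad\text{for all }\zeta\in\cK^L\text{ and }\tau\in\cT.
\end{align*}
\end{defn}

Taking $\tau=0$ shows that $\mathrm H(r,p)$ implies $\mathrm G(r)$, with $\|\cE(\zeta)_T\|_{r'}\leq B$. Taking $\tau=T$ shows that $\Lambda_T$ has an exponential moment. Moreover, $\E^\zeta[\eta|\cF_\tau]\leq R^{\zeta,r}_\tau\E[\eta^r|\cF_\tau]^{1/r}$ for any $\eta\geq0$, so H\"older's inequality gives
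\begin{align}\label{eq:stopped}
\big\|e^{2\delta\Lambda_\tau}\E^\zeta[\eta|\cF_\tau]\big\|_p\leq B\|\eta\|_r.
\end{align}

\begin{lem}\label{lem:GH}
If $\mathrm G(q)$ holds and $p>1$, then $\mathrm H(r,p)$ holds with $r=r(p,q)$, $2\delta=\lambda/m$ and $B=\Theta^{1/m}$.
\end{lem}

\begin{proof}
We have $\E[\cE(r'\zeta)_{\tau,T}|\cF_\tau]\leq1$ and $m/r'>1$. By \eqref{eq:power}, Jensen's inequality and \eqref{eq:root2},
\begin{align*}
(R_\tau^{\zeta,r})^m\leq\E\Big[\cE(r'\zeta)_{\tau,T}e^{\frac{r'(r'-1)}2(\Lambda_T-\Lambda_\tau)}\Big|\cF_\tau\Big]^{m/r'}
\leq\E\Big[\cE(r'\zeta)_{\tau,T}e^{\lambda(\Lambda_T-\Lambda_\tau)}\Big|\cF_\tau\Big].
\end{align*}
Since $r>q$, the kernel $\theta:=r'\zeta\one_{(\tau,T]}$ belongs to $\cK^{q'L}$. Lemma~\ref{lem:identity} now yields $\E[e^{\lambda\Lambda_\tau}(R^{\zeta,r}_\tau)^m]\leq\E[\cE(\theta)_Te^{\lambda\Lambda_T}]\leq\Theta$.
\end{proof}

At $r=r(p,q)$ we cannot give up any integrability when passing from stopping times to the supremum. We give up half of the exponential weight in \eqref{eq:stopped} instead. For a continuous process $U$, write $U^\sharp:=\sup_te^{\delta\Lambda_t}|U_t|$.

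\begin{lem}\label{lem:max}
Assume $\mathrm H(r,p)$. For $\zeta\in\cK^L$ and $0\leq\eta\in L^r$, the continuous version of $M_t:=\E^\zeta[\eta|\cF_t]$ satisfies $\|M^\sharp\|_p\leq C\|\eta\|_r$, with $C=C(p,\delta,B)$.
\end{lem}

\begin{proof}
For $j\geq0$ let $\tau_j:=\inf\{t:\Lambda_t\geq j\}\wedge T$ and $E_j:=\{\Lambda_T\geq j\}\in\cF_{\tau_j}$. Fix $a\in(1,p)$. Since $\Lambda_{\tau_{j+1}}-\Lambda_{\tau_j}\leq1$, H\"older's inequality and \eqref{eq:power} show that on $E_j\cap\{\tau_j\leq t\leq\tau_{j+1}\}$,
\begin{align*}
M_t=\E\big[\cE(\zeta)_{t,\tau_{j+1}}M_{\tau_{j+1}}\big|\cF_t\big]\leq e^{(a'-1)/2}\,\E\big[\one_{E_j}M_{\tau_{j+1}}^a\big|\cF_t\big]^{1/a}.
\end{align*}
On $E_j$ we have $\Lambda_{\tau_{j+1}}\geq j$. Doob's inequality in $L^{p/a}$ and \eqref{eq:stopped} therefore give
\begin{align*}
\Big\|\one_{E_j}\sup_{\tau_j\leq t\leq\tau_{j+1}}M_t\Big\|_p\leq C\|\one_{E_j}M_{\tau_{j+1}}\|_p\leq CBe^{-2\delta j}\|\eta\|_r.
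\end{align*}
If $j\leq\Lambda_t<j+1$, then $E_j$ occurs and $t\in[\tau_j,\tau_{j+1}]$. Hence $\|M^\sharp\|_p\leq CB\|\eta\|_r\sum_{j\geq0}e^{\delta(j+1)-2\delta j}$.
\end{proof}

The weight that remains controls $Z$ and $K$ with no further loss. The next lemma needs no moment assumption on $L$.

\begin{lem}\label{lem:energy}
Let $p>1$ and $\delta>0$. Suppose that $dU_t=-b_tdt-dF_t+V_tdW_t$, where $F$ is continuous and of finite variation, $F_0=0$ and $|b|\leq b^0+k_f|U|+L|V|$ with $b^0\geq0$. Set $N:=U^\sharp+\int_0^Tb_t^0dt$. There is a $C=C(p,\delta,k_fT)$ such that:
\begin{enumerate}[(i)]
\item If $J\geq0$ is a random variable with $\int_0^te^{\delta\Lambda_s}U_sdF_s\leq J^2$ for all $t$, then $\|V\|_{\cH^p}+\|F\|_{\cS^p}\leq C(\|N\|_p+\|J\|_p)$.
\item If $F$ is non-decreasing, then $\|V\|_{\cH^p}+\|F\|_{\cS^p}\leq C\|N\|_p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tau:=\inf\{t:|F_t|+\int_0^te^{\delta\Lambda_s}|V_s|^2ds\geq n\}\wedge T$, and define $Q,J_\tau\geq0$ by $Q^2:=\int_0^\tau e^{\delta\Lambda_s}|V_s|^2ds$ and $J_\tau^2:=(\int_0^\tau e^{\delta\Lambda_s}U_sdF_s)^+$. Since $\int_0^Te^{-\delta\Lambda_s}d\Lambda_s\leq1/\delta$, the Cauchy--Schwarz inequality gives $\int_0^\tau L_s|V_s|ds\leq\delta^{-1/2}Q$. Thus $\int_0^\tau|b_s|ds\leq C(N+Q)$, and It\^o's formula for $e^{\delta\Lambda}U^2$ yields
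\begin{align*}
Q^2\leq N^2+CN(N+Q)+2J_\tau^2+2\Big|\int_0^\tau e^{\delta\Lambda_s}U_sV_sdW_s\Big|.
\end{align*}
The quadratic variation of the last integral is at most $N^2Q^2$, and $Q$ is bounded. We raise both sides to the power $p/2$ and use the Burkholder--Davis--Gundy (BDG) and Young inequalities to get $\|Q\|_p\leq C(\|N\|_p+\|J_\tau\|_p)$. As $F_t=U_0-U_t-\int_0^tb_sds+\int_0^tV_sdW_s$, a second use of BDG gives
\begin{align*}
\|Q\|_p+\big\|\sup_{t\leq\tau}|F_t|\big\|_p\leq C(\|N\|_p+\|J_\tau\|_p).
\end{align*}
In case (i) we have $J_\tau\leq J$. In case (ii) we have $\|J_\tau\|_p\leq\|N\|_p^{1/2}\|F_\tau\|_p^{1/2}$ with $F_\tau$ bounded, so this term can be absorbed. It remains to let $n\to\infty$.
\end{proof}

\begin{prop}\label{prop:estimates}
Assume $\mathrm H(r,p)$. There is a $C=C(p,\delta,B,k_fT)$ such that every regular solution whose parameters have size $\eta\in L^r$ satisfies
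\begin{align}\label{eq:moment}
\|Y\|_{\cS^p}+\|Z\|_{\cH^p}+\|K\|_{\cS^p}\leq C\|\eta\|_r.
\end{align}
For a second regular solution, with parameters of size $\tilde\eta\in L^r$, let $\hat\eta:=|\Delta\xi|+\int_0^T|\Delta f_t|dt+\sup_t|\Delta S_t|$. Then
\begin{align}\label{eq:stab}
\|\Delta Y\|_{\cS^p}\leq C\|\hat\eta\|_r,\qquad\|\Delta Z\|_{\cH^p}+\|\Delta K\|_{\cS^p}\leq C\big(\|\hat\eta\|_r+\|\Delta S\|_{\cS^r}^{1/2}\|\eta+\tilde\eta\|_r^{1/2}\big).
\end{align}
\end{prop}

\begin{proof}
The pointwise bounds are obtained as in~\cite{Perninge}. For $\tau\in\cT$ let $D_\tau:=\inf\{t\geq\tau:Y_t=S_t\}\wedge T$. By \eqref{eq:lin} and regularity, $e_tY_t+\int_0^te_sf(s,0,0)ds$ is a $\Q^\zeta$-supermartingale of class (D). It is a martingale on $[\tau,D_\tau]$, where $K$ is constant, and $Y_{D_\tau}\leq|\xi|+\sup_tS^+_t$. Optional sampling at $T$ bounds $Y_\tau$ from below and optional sampling at $D_\tau$ bounds it from above:
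\begin{align}\label{eq:pointwise}
|Y_\tau|\leq e^{k_fT}\E^\zeta[\eta|\cF_\tau].
\end{align}
Lemma~\ref{lem:max} gives $\|Y^\sharp\|_p\leq C\|\eta\|_r$, and Lemma~\ref{lem:energy}(ii) gives \eqref{eq:moment}.

For \eqref{eq:stab} we may assume that $\hat\eta\in L^r$. Define $\tilde D_\tau$ from $(\tilde Y,\tilde S)$ in the same way. By \eqref{eq:lin-diff}, the process $e_t\Delta Y_t+\int_0^te_s\Delta f_sds$ is a $\Q^\zeta$-submartingale on $[\tau,\tilde D_\tau]$ and a $\Q^\zeta$-supermartingale on $[\tau,D_\tau]$. Both $\Delta Y_{\tilde D_\tau}$ and $-\Delta Y_{D_\tau}$ are at most $|\Delta\xi|+\sup_t|\Delta S_t|$. Hence $|\Delta Y_\tau|\leq e^{k_fT}\E^\zeta[\hat\eta|\cF_\tau]$ and $\|(\Delta Y)^\sharp\|_p\leq C\|\hat\eta\|_r$.

The Skorokhod conditions imply $(\Delta Y-\Delta S)d\Delta K\leq0$. So Lemma~\ref{lem:energy}(i) applies to $\Delta Y$ with
\begin{align*}
J^2:=e^{\delta\Lambda_T}\sup_t|\Delta S_t|\,(K_T+\tilde K_T).
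\end{align*}
Finally, \eqref{eq:stopped} at $\tau=T$ and \eqref{eq:moment} give $\|J\|_p^2\leq C\|\Delta S\|_{\cS^r}\|\eta+\tilde\eta\|_r$.
\end{proof}

\begin{prop}\label{prop:existence}
If $\mathrm H(r,p)$ holds and $\eta\in L^r$, then \eqref{eq:rbsde} has exactly one regular solution.
\end{prop}

\begin{proof}
Uniqueness follows from \eqref{eq:stab}. For existence, suppose first that $\xi$, $f(\cdot,0,0)$ and $S^+$ are bounded. Theorem~\ref{thm:classical} provides a solution $(Y^n,Z^n,K^n)$ for the driver $f^n(t,y,z):=f(t,y,z\one_{[L_t\leq n]})$. The kernel in \eqref{eq:lin} is then bounded and $Y^n\in\cS^2$, so \eqref{eq:pointwise} is valid. Thus the $Y^n$ are uniformly bounded and these solutions are regular.

Since $\mathrm G(r)$ holds, Lemma~\ref{lem:GH} lets us apply \eqref{eq:moment} with $2r$ in place of $p$ and a suitable exponent for the bounded data. This shows that $(Z^n)$ is bounded in $\cH^{2r}$. For $l\geq n$ we obtain
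\begin{align*}
\Big\|\int_0^T|f^l-f^n|(t,Y^n_t,Z^n_t)dt\Big\|_r\leq\Big\|\int_0^TL_t^2\one_{[L_t>n]}dt\Big\|_r^{1/2}\|Z^n\|_{\cH^{2r}},
\end{align*}
which tends to zero as $n\to\infty$ because $\Lambda_T\in L^r$. By \eqref{eq:stab} the triples converge in $\cS^p\times\cH^p\times\cS^p$ to some $(Y,Z,K)$. The integrated drivers converge uniformly in probability, since $\int_0^TL_t|Z_t^n\one_{[L_t\leq n]}-Z_t|dt\to0$ in probability by the Cauchy--Schwarz inequality. Along a subsequence $Y^n$ and $K^n$ converge uniformly a.s., which preserves the barrier and Skorokhod conditions. The limit is therefore a solution with bounded $Y$.

In general, let $\Pi_n$ be the projection on $[-n,n]$ and use the parameters
\begin{align*}
\big(f-f(\cdot,0,0)+\Pi_nf(\cdot,0,0),\ \Pi_n\xi,\ S\wedge n\big).
\end{align*}
Their sizes are at most $\eta$. By \eqref{eq:stab} and dominated convergence the corresponding solutions $(Y^n,Z^n,K^n)$ form a Cauchy sequence, and as above the limit $(Y,Z,K)$ solves \eqref{eq:rbsde}.

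To see that it is regular, let $\zeta^n$ be the kernel in \eqref{eq:pointwise} for $Y^n$. Given $\zeta\in\cK^L$ and $\tau\in\cT$, set $\hat\zeta:=\zeta\one_{[0,\tau]}+\zeta^n\one_{(\tau,T]}$. For $x>0$, Jensen's inequality gives
\begin{align*}
\E^\zeta\big[(|Y^n_\tau|-x)^+\big]\leq\E^{\hat\zeta}\big[(e^{k_fT}\eta-x)^+\big]\leq B\|(e^{k_fT}\eta-x)^+\|_r.
\end{align*}
By Fatou's lemma the same bound holds for $Y$. It does not depend on $\tau$ and vanishes as $x\to\infty$.
\end{proof}

\begin{thm}\label{thm:main}
Assume $\mathrm G(q)$, let $p>1$ and let $r=r(p,q)$. For all parameters of size $\eta\in L^r$, equation \eqref{eq:rbsde} has exactly one regular solution. The estimates \eqref{eq:moment} and \eqref{eq:stab} hold with a constant that depends only on $p$, $q$, $k_fT$ and $\Theta$. If $p\geq q$, then there is no other solution with $Y\in\cS^p$.
\end{thm}

\begin{proof}
Combine Lemma~\ref{lem:GH} with Propositions~\ref{prop:estimates} and~\ref{prop:existence}. Every solution with $Y\in\cS^q$ is regular, since $\E^\zeta[\sup_t|Y_t|]\leq\Theta^{1/q'}\|Y\|_{\cS^q}$.
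\end{proof}

\section{Optimality of the exponents\label{sec:lower}}
In the two examples of this section $d=1$ and $L$ is continuous. By Remark~\ref{rem:reverse}, they satisfy all of Assumption~3.1(i) in~\cite{Perninge}.

\subsection{The exponent for existence}
To exclude all solutions in $\cS^p$, regular or not, we use a condition that is local in time. We call $\zeta$ \emph{locally $p$-integrable} if $\cE(\zeta)$ is a martingale and there are times $0=t_0<\dots<t_k=T$ such that $\E[\cE(\zeta)_{t_{i-1},t_i}^{p'}|\cF_{t_{i-1}}]<\infty$ a.s.\ for each $i$.

\begin{lem}\label{lem:local}
Let $p>1$ and let $\zeta$ be locally $p$-integrable. If $U\in\cS^p$ is a non-negative local $\Q^\zeta$-submartingale with $U_T=0$, then $U\equiv0$.
\end{lem}

\begin{proof}
Suppose that $U_{t_i}=0$. By the conditional H\"older inequality, $\E^\zeta[\sup_{t_{i-1}\leq t\leq t_i}U_t|\cF_{t_{i-1}}]$ is a.s.\ finite. On the event where it is at most $n$, the process $U$ is a true submartingale on $[t_{i-1},t_i]$ and hence vanishes there. Let $n\to\infty$ and use backward induction on $i$.
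\end{proof}

\begin{lem}\label{lem:dual}
Let $1<p<r$, let $\zeta$ be locally $p$-integrable and suppose that $R_t^{\zeta,r}\notin L^m$ for some $t$. Then there is a non-negative $\xi\in L^r$ with $\E^\zeta[\xi|\cF_t]\notin L^p$. For this $\xi$, the driver $f(s,y,z)=\zeta_s\cdot z$ and any barrier, \eqref{eq:rbsde} has no solution with $Y\in\cS^p$.
\end{lem}

\begin{proof}
Suppose that no such $\xi$ exists. Then there is a $C$ with $\|\E^\zeta[\xi|\cF_t]\|_p\leq C\|\xi\|_r$ for all $\xi\geq0$. Otherwise we could take $\xi=\sum_n2^{-n}\xi_n$, where $\xi_n\geq0$, $\|\xi_n\|_r=1$ and $\|\E^\zeta[\xi_n|\cF_t]\|_p\geq4^n$. Set
\begin{align*}
D_n:=\cE(\zeta)_{t,T}\wedge n,\qquad R_n:=\E[D_n^{r'}|\cF_t]^{1/r'},\qquad\xi:=R_n^{m/r}(D_n/R_n)^{r'-1}.
\end{align*}
Then $\E[\xi^r]=\E[R_n^m]<\infty$ and $\E^\zeta[\xi|\cF_t]\geq R_n^{1+m/r}=R_n^{m/p}$. It follows that $\|R_n\|_m\leq C$. Since $R_n\uparrow R_t^{\zeta,r}$, this is a contradiction.

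If a solution had $Y\in\cS^p$, then $Y$ would be a local $\Q^\zeta$-supermartingale with $Y_T\geq0$. Lemma~\ref{lem:local}, applied to $Y^-$, gives $Y\geq0$. Fatou's lemma then gives $Y_t\geq\E^\zeta[\xi|\cF_t]$, which is not in $L^p$.
\end{proof}

\begin{thm}\label{thm:sharp}
For each $q>1$ there is an $L\in\bigcap_{a\geq1}\cS^a$ that satisfies $\mathrm G(q)$ and has the following property. For all $p>1$ and $1\leq r<r(p,q)$ there is a non-negative $\xi\in L^r$ such that \eqref{eq:rbsde}, with $f(t,y,z)=L_tz$ and any barrier, has no solution with $Y\in\cS^p$. Moreover, for such $r$ and $S=0$, no estimate $\|Y\|_{\cS^p}\leq C\|\xi\|_r$ holds for the regular solutions with bounded terminal values.
\end{thm}

\begin{proof}
Let $\nu$ be $\cF_{T/2}$-measurable with $\Prob[\nu=n]=c\,n^{-2}e^{-\lambda n}$ for $n\geq1$, where $c$ normalises the sum to one. Let $\varphi\geq0$ be a continuous function that vanishes on $[0,T/2]$ and has $\int_0^T\varphi^2dt=1$. Set $L_t:=\sqrt\nu\,\varphi(t)$, so that $\Lambda_T=\nu$.

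By \eqref{eq:power} we have $\E[\cE(\zeta)_T^a|\cF_{T/2}]\leq e^{a(a-1)\nu/2}$ for $a>1$ and $\zeta\in\cK^L$, with equality for $\zeta=L$. As $\E[e^{\lambda\nu}]<\infty$, condition $\mathrm G(q)$ holds, and $\zeta=L$ is locally $p$-integrable for every $p>1$.

Increasing $r$ if necessary, we may assume that $p<r<r(p,q)$. Then $m/(2(r-1))>\lambda$ by \eqref{eq:root2} and the monotonicity noted there. Hence
\begin{align*}
\E\big[(R_{T/2}^{L,r})^m\big]=\E\big[e^{m\nu/(2(r-1))}\big]=\infty,
\end{align*}
and Lemma~\ref{lem:dual} applies. Finally, the regular solution for $\xi\wedge n$ and $S=0$ satisfies $Y_{T/2}\geq\E^L[\xi\wedge n|\cF_{T/2}]$. The $L^p$-norm of the right-hand side tends to infinity, while $\|\xi\wedge n\|_r\leq\|\xi\|_r$.
\end{proof}

\subsection{The exponent for uniqueness}
The next example alternates between periods in which $L$ is active and coin tosses that can switch it off for good. The tosses are made while $L=0$, so no kernel in $\cK^L$ can bias them.

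\begin{thm}\label{thm:nonunique}
For each $q>1$ there are an $L\in\bigcap_{a\geq1}\cS^a$ satisfying $\mathrm G(q)$ and a pair $(Y,Z)$, belonging to $\cS^p\times\cH^p$ for every $p\in(1,q)$, such that $Y\geq0$, $Y_0=1$ and
\begin{align}\label{eq:null}
Y_t=\int_t^TL_sZ_sds-\int_t^TZ_sdW_s,\qquad t\in[0,T].
\end{align}
Consequently, for $f(t,y,z)=L_tz$, $\xi=0$ and $S=0$ or $S\equiv-\infty$, every triple $(cY,cZ,0)$ with $c\geq0$ solves \eqref{eq:rbsde}.
\end{thm}

\begin{proof}
Let $t_n:=Tn/(n+1)$ for $n\geq0$, and let $s_n$ be the midpoint of $[t_{n-1},t_n]$. Choose a continuous $\varphi\geq0$ on $[0,T)$ that vanishes on each $[s_n,t_n]$, has $\int_{t_{n-1}}^{s_n}\varphi^2dt=1$ and is bounded by $Cn$ on $[t_{n-1},t_n]$. Set $\pi_n:=(n+1)^{-2}e^{-\lambda n}$. For $n\geq1$ let $B_n$ be an event of probability $\pi_n/\pi_{n-1}$ that is determined by $W_{t_n}-W_{s_n}$. With $E_0:=\Omega$ and $E_n:=B_1\cap\dots\cap B_n$ we have $\Prob[E_n]=\pi_n$. Define
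\begin{align*}
L_t:=\varphi(t)\one_{E_{n-1}}\quad\text{for }t\in[t_{n-1},t_n),\qquad L_T:=0.
\end{align*}
The first index $\nu$ for which $B_\nu$ fails has an exponential tail. Since $L$ vanishes after $s_\nu$ and $\sup_tL_t\leq C\nu$, the process $L$ is continuous and lies in every $\cS^a$.

Let $\zeta\in\cK^L$. By \eqref{eq:power}, $\E[\cE(\zeta)_{t_{n-1},s_n}^{q'}|\cF_{t_{n-1}}]\leq e^\lambda$. Furthermore $\cE(\zeta)_{s_n,t_n}=1$, and $B_n$ is independent of $\cF_{s_n}$. Induction gives $\E[\cE(\zeta)_{s_n}^{q'}\one_{E_{n-1}}]\leq e^{\lambda n}\pi_{n-1}=e^\lambda n^{-2}$. On $\{\nu=n\}\subset E_{n-1}$ we have $\cE(\zeta)_T=\cE(\zeta)_{s_n}$, so summing over $n$ proves $\mathrm G(q)$.

Now put $a:=1/(q-1)$, so that $\lambda=qa^2/2$. For $t\in[t_{n-1},t_n]$ define
\begin{align*}
M_t:=\exp\Big(a\int_0^t\varphi\,dW-\Big(a+\frac{a^2}2\Big)\int_0^t\varphi^2ds\Big),\qquad N_t:=\frac{\Prob[E_n|\cF_t]}{\pi_n},\qquad Y_t:=M_tN_t.
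\end{align*}
On $[t_{n-1},s_n]$ we have $N=\one_{E_{n-1}}/\pi_{n-1}$, so the definitions agree at the end points. The process $Y$ is continuous, starts at one and vanishes on $[t_\nu,T)$. We set $Y_T:=0$. On $[t_{n-1},s_n]$, It\^o's formula gives $dY=-LZdt+ZdW$ with $Z:=aLY$. On $[s_n,t_n]$ the process $M$ is constant and $L=0$, so the same equation holds with $Z$ defined by $ZdW=MdN$. This proves \eqref{eq:null}.

Fix $p\in(1,q)$. The process $M$ is independent of the events $B_j$. On $[t_{n-1},t_n]$ we have $N\leq\one_{E_{n-1}}/\pi_n$, and $M/M_{t_{n-1}}$ is a geometric Brownian motion run for one unit of time, independent of $M_{t_{n-1}}$. Since $\pi_{n-1}\leq4e^\lambda\pi_n$, we get
\begin{align*}
\E\Big[\sup_{t_{n-1}\leq t\leq t_n}Y_t^p\Big]&\leq C\pi_n^{1-p}\exp\Big(n\Big(\frac{p(p-1)a^2}2-pa\Big)\Big)\\
&=C(n+1)^{2(p-1)}\exp\Big(-\frac{a^2(p+1)(q-p)}2\,n\Big).
\end{align*}
As $\Lambda\leq n$ on $[t_{n-1},t_n]$, it follows that $Y^\sharp\in L^p$ when $\delta>0$ is small. Lemma~\ref{lem:energy}(ii), with $F=0$, gives $Z\in\cH^p$.
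\end{proof}

For $q>2$ this gives infinitely many solutions in $\cS^2\times\cH^2\times\cS^2$ under Assumption~3.1 of~\cite{Perninge}.

\subsection{Necessity of the moment condition}
The assumption that $\mathrm G(q)$ holds for some $q$ cannot be weakened, even for data with all moments.

\begin{prop}
If $\mathrm G(q)$ fails for every $q>1$, then there is a non-negative $\xi\in\bigcap_{a\geq1}L^a$ such that \eqref{eq:rbsde} with $f(t,y,z)=L_t|z|$ and $S=0$ has no solution.
\end{prop}

\begin{proof}
By Fatou's lemma there is, for each $n\geq2$, a bounded $\zeta^n\in\cK^L$ with $c_n:=\|\cE(\zeta^n)_T\|_{n'}\geq4^n$. The variable $\xi_n:=(\cE(\zeta^n)_T/c_n)^{n'-1}$ has all moments, $\|\xi_n\|_n=1$ and $\E^{\zeta^n}[\xi_n]=c_n$. Thus $\xi:=\sum_{n\geq2}2^{-n}\xi_n$ has all moments. For any solution, $Y$ would be a non-negative local supermartingale under each $\Q^{\zeta^n}$. This gives $Y_0\geq\E^{\zeta^n}[\xi]\geq2^n$ for all $n$.
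\end{proof}

\section{Application to robust impulse control\label{sec:robust}}
We now turn to the model of~\cite{Perninge}. Let $\cU^f$ be the set of impulse controls $u=(\tau_1,\dots,\tau_N;\beta_1,\dots,\beta_N)$, where $N$ is a.s.\ finite, the $\tau_j$ are non-decreasing stopping times and $\beta_j$ is $\cF_{\tau_j}$-measurable with values in a fixed compact set. The control without interventions is denoted $\emptyset$, and $\cU_\tau^f$ consists of the controls that do not intervene before $\tau$. The $\R^d$-valued state $X^u$ starts at $x_0$ and solves
\begin{align*}
dX^u_t=\tilde a(t,X^u)dt+\sigma(t,X^u)dW_t
\end{align*}
between interventions. At $\tau_j$ it moves to $\Gamma(\tau_j,X^{[u]_{j-1}},\beta_j)$, where $[u]_{j-1}$ consists of the first $j-1$ interventions. All coefficients are non-anticipative functionals of the path, and we write $x_t^*:=\sup_{s\leq t}|x_s|$.

\begin{ass}\label{ass:growth}
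For each $u\in\cU^f$ the state equation has a pathwise unique c\`adl\`ag solution. The operator norm of $\sigma$ is at most one, and there are constants $C_0,\mu,K_\Gamma\geq0$ such that
\begin{align*}
|\tilde a(t,x)|\leq C_0+\mu x_t^*,\qquad|\Gamma(t,x,b)|\leq K_\Gamma\vee|x_t|.
\end{align*}
The stochastic Lipschitz coefficient is $L^u_t:=C_0+\kappa(X^u)^*_t$ for some $\kappa>0$.
\end{ass}

This assumption is in force for the rest of the paper. Any bounded $\sigma$ can be normalised by rescaling the state, which multiplies $\kappa$ by the bound on $\sigma$. We write $\Lambda^u:=\int_0^\cdot(L_s^u)^2ds$.

For $r>1$ let $g_r\geq0$ be the solution of
\begin{align}\label{eq:riccati}
\dot g+g^2+2(\mu+r'\kappa)g+r'(r'-1)\kappa^2=0,\qquad g(T)=0,
\end{align}
and let $I_r$ be its maximal interval of existence in $[0,T]$. With $v(t):=\int_0^te^{2\mu s}ds$, the condition that takes the place of $r\geq r(p,q)$ is
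\begin{align}\label{eq:threshold}
\sup_{t\in I_r}g_r(t)v(t)<\frac{r-p}{p(r-1)}.
\end{align}
The right-hand side equals $r'/m<1$. Condition \eqref{eq:threshold} forces $I_r=[0,T]$. Indeed, if $g_r$ explodes at some $t_0\geq0$, then $\frac d{dt}(1/g_r)\to1$ as $t\downarrow t_0$. Hence $(t-t_0)g_r(t)\to1$, while $v(t)\geq t-t_0$. Also, for each $p>1$ the condition holds for all large $r$, because $g_r\to0$ uniformly on $[0,T]$ as $r\to\infty$.

\subsection{Exponential estimates for the state}
To obtain exact constants we must avoid any loss from the impulses or from the running maximum. We dominate the latter by a function of a process and its maximum whose derivative in the maximum vanishes on the diagonal, as in the martingales of Az\'ema and Yor~\cite{Azema}.

\begin{lem}\label{lem:Psi}
For each $u\in\cU^f$ there is a c\`adl\`ag process $\Psi^u\geq1$ with $L^u\leq\kappa\Psi^u$ and the following properties. It jumps only at interventions, and only downwards. Between interventions,
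\begin{align*}
d\Psi^u_t=b_tdt+w_tdW_t,\qquad b_t\leq C+\mu\Psi^u_t,\quad|w_t|\leq1.
\end{align*}
Both $C$ and $\Psi_0^u$ are constants independent of $u$. If $u\in\cU_\tau^f$, then $\Psi^u_\tau\leq\Psi_\tau^\emptyset$.
\end{lem}

\begin{proof}
Let $K_1:=1\vee K_\Gamma\vee|x_0|$. Take $\chi\in C^2(\R_+)$ that vanishes on $[0,K_1]$ and whose derivative lies in $[0,1]$ and equals one on $[K_1+1,\infty)$. Set
\begin{align*}
\rho_t:=\chi(|X_t^u|),\qquad\Psi^u_t:=K_1+1+C_0/\kappa+\rho_t^*+e^{\rho_t-\rho_t^*}.
\end{align*}
Then $\rho_0=0$ and $\Psi^u\geq C_0/\kappa+(X^u)^*$. The bound on $\Gamma$ shows that $\rho$ has no upward jumps. Hence $\rho^*$ is continuous and $\Psi^u$ has no upward jumps. Between interventions,
\begin{align*}
d\Psi^u=(1-e^{\rho-\rho^*})d\rho^*+e^{\rho-\rho^*}\big(d\rho+\tfrac12d\langle\rho\rangle\big).
\end{align*}
The first term vanishes, since $d\rho^*$ is carried by $\{\rho=\rho^*\}$. The map $x\mapsto\chi(|x|)$ has a gradient of norm at most one and a bounded Hessian, which gives the bounds on $b$ and $w$. If $u\in\cU^f_\tau$, then $\Psi^u=\Psi^\emptyset$ on $[0,\tau)$, and the last assertion follows from the sign of the jumps.
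\end{proof}

We can now use the classical method of bounding exponential quadratic functionals through Riccati equations; see~\cite{Yong04} for related estimates.

\begin{lem}\label{lem:super}
Let $c,\nu\geq0$, let $[t_1,t_2]\subset[0,T]$ and let $g\in C^1([t_1,t_2])$ be non-negative with
\begin{align*}
\dot g+g^2+2(\mu+c\kappa)g+2\nu\kappa^2<0.
\end{align*}
There is a $C$ such that for all $u\in\cU^f$, all $\theta\in\cK^{cL^u}$ and all stopping times $t_1\leq\tau\leq\bar\tau\leq t_2$,
\begin{align*}
\E\Big[\cE(\theta)_{\tau,\bar\tau}\exp\Big(\nu(\Lambda^u_{\bar\tau}-\Lambda^u_\tau)+\tfrac12g(\bar\tau)(\Psi^u_{\bar\tau})^2\Big)\Big|\cF_\tau\Big]\leq C\exp\Big(\tfrac12g(\tau)(\Psi^u_\tau)^2\Big).
\end{align*}
\end{lem}

\begin{proof}
We omit $u$. The positive process $\Xi:=\cE(\theta)\exp(\nu\Lambda+g\Psi^2/2)$ has no upward jumps. Between interventions its drift, divided by $\Xi$, is
\begin{align*}
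&\nu L^2+\tfrac12\dot g\Psi^2+g\Psi(b+w\cdot\theta)+\tfrac12(g+g^2\Psi^2)|w|^2\\
&\qquad\leq\tfrac12\big(\dot g+g^2+2(\mu+c\kappa)g+2\nu\kappa^2\big)\Psi^2+C(1+\Psi).
\end{align*}
The coefficient of $\Psi^2$ is negative and bounded away from zero, so the right-hand side is at most a constant $C_1$. Thus $e^{-C_1t}\Xi_t$ is a positive local supermartingale on $[t_1,t_2]$, and the conditional Fatou lemma gives the claim.
\end{proof}

\subsection{The exact range of exponents}

\begin{thm}\label{thm:linear}
Let Assumption~\ref{ass:growth} hold and let $1<p<r$.
\begin{enumerate}[(i)]
\item If \eqref{eq:threshold} holds, then $L^u$ satisfies $\mathrm H(r,p)$ with constants independent of $u\in\cU^f$. Thus \eqref{eq:rbsde} with coefficient $L^u$ has a regular solution whenever $\eta\in L^r$, and \eqref{eq:moment}--\eqref{eq:stab} hold uniformly in $u$.
\item Whether or not \eqref{eq:threshold} holds, equation \eqref{eq:rbsde} with coefficient $L^u$ has at most one solution with $Y\in\cS^p$.
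\item Suppose that \eqref{eq:threshold} fails. Let $d=1$ and $dX_t=\mu X_tdt+dW_t$ with $X_0=0$. Then there is a non-negative $\xi\in L^r$ such that \eqref{eq:rbsde}, with $f(t,y,z)=\kappa X_tz$ and any barrier, has no solution with $Y\in\cS^p$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For $\varepsilon>0$ let $g^\varepsilon$ solve \eqref{eq:riccati} with $-\varepsilon$ on the right-hand side of the differential equation. Let $v^\varepsilon$ solve $\dot v^\varepsilon=2\mu v^\varepsilon+1+\varepsilon$ with $v^\varepsilon(0)=\varepsilon$. For small $\varepsilon$ the function $g^\varepsilon$ exists and is non-negative on $[0,T]$, and $(g^\varepsilon,v^\varepsilon)\to(g_r,v)$ uniformly as $\varepsilon\to0$. By \eqref{eq:threshold} we can fix $\varepsilon$ such that $(m/r')g^\varepsilon\leq h:=1/v^\varepsilon$.

Apply Lemma~\ref{lem:super} to $g^\varepsilon$ with $c=r'$, $\nu=r'(r'-1)/2$, $\theta=r'\zeta$ and $\bar\tau=T$. In view of \eqref{eq:power} this gives
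\begin{align}\label{eq:backward}
(R^{\zeta,r}_\tau)^m\leq C\exp\big(\tfrac12h(\tau)(\Psi^u_\tau)^2\big),\qquad\zeta\in\cK^{L^u},\ \tau\in\cT.
\end{align}
Next, $\dot h+h^2+2\mu h=-\varepsilon h^2<0$. The lemma therefore also applies to $h$ with $c=0$ and some $\nu>0$. Used between the times $0$ and $\tau$, it gives
\begin{align}\label{eq:forward}
\E\big[\exp\big(\nu\Lambda^u_\tau+\tfrac12h(\tau)(\Psi^u_\tau)^2\big)\big]\leq C.
\end{align}
Together these bounds prove $\mathrm H(r,p)$ with $2\delta=\nu/m$. The rest follows from Propositions~\ref{prop:estimates} and~\ref{prop:existence}.

(ii) Part (i) with large $r$ and Lemma~\ref{lem:uniform} show that $\cE(\zeta)$ is a martingale for each $\zeta\in\cK^{L^u}$. The autonomous equation $\dot g+g^2+2(\mu+p'\kappa)g+p'(p'-1)\kappa^2=-1$ has a non-negative solution with terminal value zero on every sufficiently short interval. Lemma~\ref{lem:super}, applied on the intervals of a fine partition, shows that each $\zeta\in\cK^{L^u}$ is locally $p$-integrable.

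Consider two solutions with the same parameters and $Y,\tilde Y\in\cS^p$. On $\{\Delta Y>0\}$ we have $\tilde Y>S$ and thus $d\tilde K=0$. By \eqref{eq:lin-diff} and Tanaka's formula, $(e\Delta Y)^+$ is a local $\Q^\zeta$-submartingale, so it vanishes by Lemma~\ref{lem:local}. By symmetry $Y=\tilde Y$, and uniqueness of the semimartingale decomposition gives $(Z,K)=(\tilde Z,\tilde K)$.

(iii) Let $\zeta:=\kappa X$, which is locally $p$-integrable by the proof of (ii). For $t\in I_r$, It\^o's formula for $g_rX^2/2$ and \eqref{eq:riccati} give
\begin{align}\label{eq:exact}
\cE(\zeta)_{t,T}^{r'}=\exp\Big(\tfrac12g_r(t)X_t^2+\tfrac12\int_t^Tg_r(s)ds\Big)\,\cE\big((r'\kappa+g_r)X\big)_{t,T}.
\end{align}
The last factor has conditional mean one, by the martingale property in the proof of (ii) with a larger constant in place of $\kappa$. Hence
\begin{align*}
\E\big[(R_t^{\zeta,r})^m\big]\geq\E\Big[\exp\Big(\frac m{2r'}g_r(t)X_t^2\Big)\Big].
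\end{align*}
Since $X_t$ is centred Gaussian with variance $v(t)$, the right-hand side is infinite if $g_r(t)v(t)\geq r'/m$. Such a $t\in I_r$ exists. If $I_r=[0,T]$, the supremum in \eqref{eq:threshold} is attained, and otherwise it is at least $1>r'/m$. We conclude by Lemma~\ref{lem:dual}.
\end{proof}

\begin{rem}
Condition \eqref{eq:threshold} is explicit. With $\varpi:=((\mu+r'\kappa)^2-r'(r'-1)\kappa^2)^{1/2}$ we have
\begin{align*}
g_r(t)=\frac{r'(r'-1)\kappa^2}{\varpi\coth(\varpi(T-t))-\mu-r'\kappa}
\end{align*}
as long as the denominator is positive. As a numerical illustration, take the model in (iii) with $\mu=0$, $\kappa=T=1$ and $p=2$. By \eqref{eq:exact} and Lemma~\ref{lem:uniform}, $\mathrm G(q)$ requires $I_q=[0,T]$, which forces $q>3.27$. The exponent $q^2p$ of~\cite{Perninge} then exceeds $21$, and $r(p,q)$ is at best about $5.8$. Condition \eqref{eq:threshold} holds at $r=4.1$ and fails at $r=4$.
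\end{rem}

\subsection{Moments of the robust value}
The adversary chooses a process $\alpha$ with values in a compact set $A$. This selects the measure $\Q^\zeta$ with $\zeta_t=\breve a(t,X^u,\alpha_t)$, whose expectation we denote by $\E^{u,\alpha}$. We assume that $\breve a$ is non-anticipative with $|\breve a(t,x,\alpha)|\leq C_0+\kappa x_t^*$. Let $\psi$ be a Borel functional of the path, let $\phi$ be a non-anticipative running reward that is continuous in $\alpha$, and let $\ell\geq0$ be a Borel intervention cost. Set
\begin{align*}
\eta^u:=|\psi(X^u)|+\int_0^T\sup_{\alpha\in A}|\phi(t,X^u,\alpha)|dt,\qquad\bar\eta_r:=\sup_{u\in\cU^f}\|\eta^u\|_r.
\end{align*}
The value at $\tau\in\cT$, when no intervention has been made before $\tau$, is
\begin{align*}
\cV_\tau:=\esssup_{u\in\cU_\tau^f}\ \essinf_\alpha\ \E^{u,\alpha}\Big[\psi(X^u)+\int_\tau^T\phi(t,X^u,\alpha_t)dt-\sum_{j=1}^N\ell(\tau_j,X_{\tau_j}^{[u]_{j-1}},\beta_j)\Big|\cF_\tau\Big].
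\end{align*}
In the sequential system of~\cite{Perninge}, the component indexed by $\emptyset$ solves \eqref{eq:rbsde} with the driver $H^*(t,z):=\inf_{\alpha\in A}\{z\cdot\breve a(t,X^\emptyset,\alpha)+\phi(t,X^\emptyset,\alpha)\}$ and a barrier built from other components. Applying \eqref{eq:moment} one component at a time would raise the exponent once for every intervention. Our last result shows that the loss occurs only once.

\begin{thm}\label{thm:robust}
Let Assumption~\ref{ass:growth} hold and let $1<p<r$.
\begin{enumerate}[(i)]
\item If \eqref{eq:threshold} holds and $\bar\eta_r<\infty$, then $\sup_{\tau\in\cT}\|\cV_\tau\|_p\leq C\bar\eta_r$, where $C$ does not depend on $\psi$, $\phi$ or $\ell$. If, in addition, $(Y,Z,K)$ solves \eqref{eq:rbsde} with driver $H^*$ and any barrier, and $Y_\tau=\cV_\tau$ for all $\tau\in\cT$, then
\begin{align*}
\|Y\|_{\cS^p}+\|Z\|_{\cH^p}+\|K\|_{\cS^p}\leq C\bar\eta_r.
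\end{align*}
\item If \eqref{eq:threshold} fails, then there is a model with the same $\mu$, $\kappa$ and $T$, and a path-dependent terminal reward, for which $\bar\eta_r<\infty$ but $\cV_t\notin L^p$ for some $t$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Since \eqref{eq:threshold} is strict, it also holds for some $\tilde p\in(p,r)$. Let $m$, $h$, $\nu$ and $\delta$ be as in the proof of Theorem~\ref{thm:linear}(i) for the pair $(r,\tilde p)$. Set $M_\tau:=\esssup_{u\in\cU^f_\tau}\E[(\eta^u)^r|\cF_\tau]$. Two controls in $\cU_\tau^f$ can be pasted along an event in $\cF_\tau$, and by pathwise uniqueness the states are pasted in the same way. The family under the essential supremum is therefore directed upwards, and $\E[M_\tau]\leq\bar\eta_r^r$.

By \eqref{eq:backward} and the last assertion of Lemma~\ref{lem:Psi}, all $u\in\cU_\tau^f$ and all $\alpha$ satisfy
\begin{align*}
\E^{u,\alpha}[\eta^u|\cF_\tau]\leq C\exp\Big(\frac{h(\tau)(\Psi_\tau^\emptyset)^2}{2m}\Big)M_\tau^{1/r}.
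\end{align*}
The right-hand side also bounds $|\cV_\tau|$: for the upper bound we drop the costs, and for the lower bound we take $u=\emptyset$. H\"older's inequality and \eqref{eq:forward} give
\begin{align*}
\big\|e^{2\delta\Lambda_\tau^\emptyset}\cV_\tau\big\|_{\tilde p}\leq C\bar\eta_r,\qquad\tau\in\cT,
\end{align*}
which implies the first claim. For the second, apply this bound at the first time that $e^{\delta\Lambda^\emptyset}|Y|$ reaches a level $x>0$, or at $T$ if it never does. We get $\Prob[Y^\sharp\geq x]\leq(C\bar\eta_r/x)^{\tilde p}$, and hence $\|Y^\sharp\|_p\leq C\bar\eta_r$. Since $\int_0^T|H^*(t,0)|dt\leq\eta^\emptyset$, Lemma~\ref{lem:energy}(ii) bounds $Z$ and $K$.

(ii) Take $X$, $\zeta=\kappa X$, $t$ and $\xi$ from the proof of Theorem~\ref{thm:linear}(iii). Let $\Gamma(s,x,b)=x_s$, $A=[-\kappa,\kappa]$, $\breve a(s,x,\alpha)=\alpha x_s$, $\phi=0$ and $\ell=1$. Since $X$ generates the filtration, there is a Borel functional $\psi\leq0$ with $\psi(X)=-\xi$. We have $X^u=X$ for all $u$, so $\bar\eta_r=\|\xi\|_r<\infty$. The choice $\alpha\equiv\kappa$ gives $\cV_t\leq-\E^\zeta[\xi|\cF_t]$, and therefore $\cV_t\notin L^p$.
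\end{proof}

\end{document}
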